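# Ultrametric Embeddings Without Cut Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The best ultrametric fit problem asks for the ultrametric that represents $n$ points of $\mathbb R^d$ with the least distortion. Cohen-Addad, de Joannis de Verclos and Lagarde (2021) approximate it within $\sqrt2\gamma+\varepsilon$ in time roughly $n^{1+1/\gamma^2}$. Their algorithm estimates a cut weight for each edge of a spanning tree, using core-sets that are maintained as clusters merge. We give a short proof of their theorem that needs no cut weights, no core-sets and no amortized analysis of geometric data. It runs approximate single linkage and multiplies the result by one number. The proof also removes $\varepsilon$ from both the guarantee and the running time.

## 1. Introduction

A hierarchical clustering summarizes a dataset by a tree, and the heights at which points meet in the tree form an *ultrametric*. Such a summary is faithful if these heights are close to the original distances. Minimizing the worst multiplicative error is the problem $\mathrm{BUF}_\infty$, defined in Section 2.

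Farach et al. (1995) solve this problem exactly, but they inspect all pairs of points. For Euclidean inputs, Cohen-Addad et al. (2020) obtained a $5\gamma$-approximation in time $O(nd)+n^{1+O(1/\gamma^2)}$, and Cohen-Addad et al. (2021) lowered the factor to $\sqrt2\gamma+\varepsilon$. This paper gives a simpler route to the latter result.

### 1.1. Our Results

**Theorem 1.** *For every fixed $\gamma>1$, there is a randomized algorithm that, given $n$ points of $\mathbb R^d$, runs in time*
$$O\big(nd\log\log n+n^{1+1/\gamma^2+o(1)}\big)$$
*and returns a $\sqrt2\gamma$-approximation for $\mathrm{BUF}_\infty$ with probability $1-O(1/n)$.*

In particular, for every $0<\varepsilon\le1$, even one depending on $n$, the algorithm returns a $(\sqrt2\gamma+\varepsilon)$-approximation in time
$$O\left(n\left(n^{1/\gamma^2+o(1)}+d\left(\frac{\log 1/\varepsilon}{\varepsilon^2}+\frac{\log n}{\varepsilon}\right)+\frac{\log 1/\varepsilon}{\varepsilon^{4.5}}\right)\right).$$
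This is Theorem 1 of Cohen-Addad et al. (2021), whose algorithm is also randomized. We quote two general tools, locality-sensitive hashing (LSH) and fast dimension reduction, and prove the rest.

The contribution is theoretical. The cost of removing $\varepsilon$ is absorbed in the $o(1)$, and we make no claim about practical speed. The edge-by-edge estimates of the 2021 paper (its Theorems 2 and 3) are bypassed and not reproved.

### 1.2. Related Work

The closest work is Cohen-Addad et al. (2021). We keep two of its ideas: the factor $\sqrt2$ comes from enclosing balls, and a cluster that is tiny at the current scale can be treated as a point.

Bathie & Lagarde (2025) observed that the spanning tree construction in the 2020 and 2021 papers gives the exponent $12/\gamma^2$. They restored $1/\gamma^2$ at the cost of a factor logarithmic in the *spread*, the ratio of the largest to the smallest distance. For this reason we prove the clustering step as well. Our Lemma 2 is their hash-guided graph search, and we use their spacing of scales. They also estimate cut weights with a mergeable farthest-neighbor structure, which yields a $\beta$-approximation in time about $n^{1+1/\beta}$. This improves on the exponent of Theorem 1 for $\gamma<\sqrt2$, but does not reach it for $\gamma>\sqrt2$.

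The other ingredients are also known, and our contribution is their combination.

- It is folklore that exact single linkage, suitably rescaled, is optimal for $\mathrm{BUF}_\infty$. See Chepoi & Fichet (2000) for the additive analogue.
- A standard way to avoid the spread is to take a crude spanning structure and let each of its edges be active at only a few scales (see Eppstein et al., 2015, Sections 2.3 and 3.4). Obtaining such a structure from a random line is folklore.
- The iteration in Lemma 3 is due to Bădoiu & Clarkson (2003). We analyze it by the variance computation behind Jung's theorem, together with the update formula of Welford (1962).

### 1.3. Technical Overview

Earlier algorithms solve a farthest-pair problem at each of $n-1$ merges. The merged clusters can have quadratic total size, so geometric information has to be carried from one merge to the next. In the 2021 paper, this requires growing, resetting and pruning core-sets, and amortizing these operations against one another.

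We avoid this with two observations. First, it suffices to compute a single number: the largest ratio between the diameter of a cluster and its scale. Multiplying all scales by this number makes the hierarchy dominate the Euclidean distances.

Second, sorting the points along a random line identifies a set $X_t$ of points that matter at each scale $t$. These sets have total size $O(n\log^2n)$. We can therefore afford to hash $X_t$ and estimate its cluster diameters from scratch at every scale. One short claim (Claim 1) shows that ignoring the other points harms neither task.

## 2. Preliminaries

Let $X$ be a set of $n$ points in $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm. We work in the real RAM model, with floor, logarithm and random sampling at unit cost. Logarithms are natural. We set
$$\eta=1/\log n,\qquad c=\gamma/(1+\eta)^6 .$$
Constants may depend on $\gamma$. Instances of bounded size can be solved exactly in time $O(d)$, so we assume that $n$ is large. In particular, $1<c<\gamma$ and $1/c^2=1/\gamma^2+o(1)$.

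### 2.1. Ultrametric embedding

An *ultrametric* on $X$ is a metric satisfying $\Delta(x,y)\le\max(\Delta(x,z),\Delta(z,y))$ for all $x,y,z$. It is stored as a rooted tree with leaf set $X$, in which $\Delta(x,y)$ is the weight of the least common ancestor of $x$ and $y$.

Let $\alpha$ be the least number for which some ultrametric $\Delta^*$ satisfies $\|x-y\|\le\Delta^*(x,y)\le\alpha\|x-y\|$ on $X$. An ultrametric $\Delta$ is a *$\beta$-approximation* for $\mathrm{BUF}_\infty$ if
$$\|x-y\|\le\Delta(x,y)\le\beta\alpha\|x-y\|\qquad\text{for all }x,y\in X.$$

An *$s$-chain* is a sequence of points of $X$ whose consecutive distances are at most $s$.

**Lemma 1.** *If an $s$-chain joins $x$ and $y$, then $\|x-y\|\le\alpha s$.*

*Proof.* If $(z_i)$ is the chain, then $\|x-y\|\le\Delta^*(x,y)\le\max_i\Delta^*(z_i,z_{i+1})\le\alpha s$. □

### 2.2. Dimension reduction and hashing

**Fact 1** (Ailon & Liberty, 2009). *For $d'\le d^{1/3}$, there is a random linear map $A:\mathbb R^d\to\mathbb R^{d'}$, computable in time $O(d\log d')$ per vector, with the following property. For every unit vector $v$ and $0<\delta<1/2$,*
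$$\Pr\big[\,|\|Av\|-1|>\delta\,\big]\le C_1e^{-C_2d'\delta^2},$$
*where $C_1,C_2>0$ are absolute constants.*

**Fact 2** (Andoni & Indyk, 2006). *For $t>0$ and $c>1$, there is a random hash function on $\mathbb R^d$ that can be sampled and evaluated in time $d\,n^{o(1)}$, such that:*

- *points at distance at most $t$ collide with probability at least $p=n^{-1/c^2-o(1)}$;*
- *points at distance more than $ct$ collide with probability at most $1/n$.*

*The $o(1)$ terms are uniform for bounded $c$.*

We keep a partition of $X$ into *clusters* in a disjoint-set structure. To *join* two points is to merge their clusters.

**Lemma 2.** *For nonempty $Y\subseteq X$ and $t>0$, there is a procedure $\mathrm{Link}(Y,t)$ that runs in expected time $d|Y|\,n^{1/c^2+o(1)}$ and joins only pairs at distance at most $ct$. With probability at least $1-n^{-3}$, every two points of $Y$ at distance at most $t$ end up in the same cluster.*

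*Proof.* Perform $\lceil5(\log n)/p\rceil$ independent rounds. In each round, hash $Y$ using Fact 2. Within each bucket, find the connected components of the graph of pairs at distance at most $ct$ by a graph search. The search compares the current point with all unreached points of the bucket, and it reaches and joins those within distance $ct$.

Each comparison either reaches a new point or examines a new colliding pair at distance more than $ct$. So a round makes at most $|Y|+|Y|^2/n\le2|Y|$ comparisons in expectation.

Two points at distance at most $t$ share a cluster after any round in which they collide. They never collide with probability at most $n^{-5}$, and there are fewer than $n^2$ pairs. □

## 3. Approximation algorithm without cut weights

We need two more subroutines. The first estimates the diameter of a fixed set.

**Lemma 3.** *For nonempty $S\subseteq X$, one can compute in time $O(d|S|\log^2n)$ a number $\widehat D(S)$ such that*
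$$\operatorname{diam}S\le\widehat D(S)\le\sqrt2(1+\eta)\operatorname{diam}S.$$

*Proof.* Let $m=\lceil\log^2n\rceil$ and pick any $q_1\in S$. For $j=1,\dots,m-1$, let $\mu_j$ be the mean of $q_1,\dots,q_j$, let $q_{j+1}$ be a point of $S$ farthest from $\mu_j$, and let $r_j=\|q_{j+1}-\mu_j\|$. Return $\widehat D(S)=2r$, where $r=\min_jr_j$. Since $S$ lies in a ball of radius $r$, the lower bound holds.

For the upper bound, put $V_j=\sum_{i\le j}\|q_i-\mu_j\|^2$. For every point $z$,
$$\sum_{i\le j}\|z-q_i\|^2=V_j+j\|z-\mu_j\|^2 .$$
Summing over $z=q_1,\dots,q_j$ gives $jV_j=\sum_{i<i'\le j}\|q_i-q_{i'}\|^2$. Taking $z=q_{j+1}$ then gives $(j+1)V_{j+1}=(j+1)V_j+jr_j^2$. Hence, with $H_m=\sum_{j\le m}1/j$,
$$(m-H_m)\,r^2\le\sum_{j=1}^{m-1}\frac j{j+1}\,r_j^2=V_m\le\frac m2(\operatorname{diam}S)^2 .$$
The bound follows because $H_m/m=o(\eta)$. □

The second subroutine orders the points very crudely.

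**Lemma 4.** *In time $O(nd+n\log n)$, one can order $X$ as $x_1,\dots,x_n$ so that, with probability at least $1-1/n$, the gaps $g_k=\|x_{k+1}-x_k\|$ satisfy*
$$g_k\le n^6\|x_j-x_i\|\qquad\text{whenever }i\le k<j .$$

*Proof.* Sort the points by $\langle v,x\rangle$, where $v$ is a standard Gaussian vector. For $x\ne y$, the ratio $\langle v,x-y\rangle/\|x-y\|$ is standard normal. Its absolute value therefore lies outside $[n^{-3},n^3]$ with probability at most $2n^{-3}$. With probability at least $1-1/n$, this happens for no pair, and then
$$n^{-3}g_k\le\langle v,x_{k+1}-x_k\rangle\le\langle v,x_j-x_i\rangle\le n^3\|x_j-x_i\|.\qquad\square$$

### 3.1. Rescaled single linkage

We first prove a version of Theorem 1 with a worse dependence on $d$.

**Theorem 2.** *Algorithm 1 runs in expected time $d\,n^{1+1/c^2+o(1)}$ and returns a $\sqrt2c(1+\eta)^4$-approximation with probability $1-O(1/n)$.*

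A *scale* is an integer power of $1+\eta$. A gap $g_k$ is *active* at scale $t$ if
$$t/n^2<g_k\le cn^6t .$$
Let $X_t$ consist of the endpoints $x_k,x_{k+1}$ of all gaps active at $t$. Each gap is active at $O(\log_{1+\eta}(cn^8))=O(\log^2n)$ scales, so
$$\sum_t|X_t|=O(n\log^2n).\tag{1}$$

**Algorithm 1** Rescaled single linkage

1. Order $X$ by Lemma 4 and list the nonempty sets $X_t$. Start with singleton clusters and $\lambda=0$.
2. For each scale $t$ with $X_t\neq\emptyset$, in increasing order:
   - run $\mathrm{Link}(X_t,t)$;
   - for each cluster $K$ meeting $X_t$, set $\lambda\leftarrow\max\big(\lambda,\ \widehat D(K\cap X_t)/t\big)$.
3. Return $\Delta=(\lambda+1/n)\,\tau$. Here $\tau(x,x)=0$, and for $x\ne y$, $\tau(x,y)$ is the first scale at which $x$ and $y$ share a cluster.

By (1), there are $O(n\log^2n)$ calls to Link. So the ordering and all these calls succeed with probability $1-O(1/n)$. We assume this event in Claims 1 and 2.

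Write $x\sim_ty$ if $x$ and $y$ share a cluster once all scales up to and including $t$ have been processed. By Lemma 2,
$$x\sim_ty\ \Longrightarrow\ \text{a $ct$-chain joins $x$ and $y$.}\tag{2}$$

**Claim 1.** *Let $t$ be a scale, and suppose that a $ct$-chain joins $x$ and $y$. Then there are points $x'\sim_tx$ and $y'\sim_ty$, either equal or both in $X_t$, such that $\|x-x'\|+\|y-y'\|\le t/n$.*

*Proof.* First, $g_k\le t$ implies $x_k\sim_tx_{k+1}$. Indeed, let $s\le t$ be the least scale with $s\ge g_k$. Then $g_k$ is active at $s$, so $\mathrm{Link}(X_s,s)$ puts its endpoints in the same cluster.

Now let $x=x_i$ and $y=x_j$, say with $i\le j$. For each $k$ with $i\le k<j$, some step of the chain leaves $\{x_1,\dots,x_k\}$, so $g_k\le cn^6t$ by Lemma 4. Thus each of the gaps $g_i,\dots,g_{j-1}$ is either active at $t$ or at most $t/n^2$.

If none of these gaps is active, take $x'=y'=x$. Otherwise, let $x'$ be the left endpoint of the first active one, and let $y'$ be the right endpoint of the last. In both cases, walking along the order from $x$ to $x'$ and from $y$ to $y'$ crosses fewer than $n$ gaps in total, each at most $t/n^2$. This gives the distance bound, and the first paragraph gives $x'\sim_tx$ and $y'\sim_ty$. □

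**Claim 2.** *The output $\Delta$ is an ultrametric, and for all $x,y\in X$,*
$$\|x-y\|\le\Delta(x,y)\le\sqrt2c(1+\eta)^4\alpha\,\|x-y\| .$$

*Proof.* Fix $x\ne y$.

*Upper bound.* Let $t$ be the least scale with $t\ge(1+\eta)\|x-y\|$. The pair $x,y$ is itself a $ct$-chain, and the points given by Claim 1 satisfy
$$\|x'-y'\|\le\frac t{1+\eta}+\frac tn\le t .$$
They are equal or both in $X_t$, so $x'\sim_ty'$ by Lemma 2. Hence $x\sim_ty$, and
$$\tau(x,y)\le t\le(1+\eta)^2\|x-y\| .$$
In particular $\tau$ is finite. Since clusters only merge, $\tau$ and $\Delta$ are ultrametrics.

By (2) and Lemma 1, every cluster at any scale $s$ has diameter at most $c\alpha s$. Lemma 3 then gives $\lambda\le\sqrt2(1+\eta)c\alpha$. Since $c\alpha\ge1$ and $1/n\le\eta$,
$$\lambda+1/n\le\sqrt2(1+\eta)^2c\alpha .$$
Multiplying the last two displayed inequalities gives the upper bound.

*Lower bound.* Now let $t=\tau(x,y)$, and let $K$ be the cluster containing $x$ and $y$ at scale $t$. By (2), Claim 1 applies. The points $x',y'$ are equal or both in $K\cap X_t$, so $\|x'-y'\|\le\lambda t$ by Lemma 3 and the definition of $\lambda$. Therefore
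$$\|x-y\|\le\lambda t+t/n=\Delta(x,y).\qquad\square$$

**Claim 3.** *The expected running time of Algorithm 1 is $d\,n^{1+1/c^2+o(1)}$.*

*Proof.* To list the sets $X_t$, generate the active scales of each gap and sort them. This takes time $O(nd+n\log^3n)$.

At scale $t$, we run Link, group the points of $X_t$ by cluster, and apply Lemma 3 to these disjoint groups. This takes expected time $d|X_t|\,n^{1/c^2+o(1)}$. Summing over $t$ with (1) gives the stated bound.

To build the output tree, create a node of weight $t$ above any two clusters merged at scale $t$, and rescale the weights at the end. This adds time $O(n)$. □

Claims 2 and 3 prove Theorem 2.

### 3.2. Reducing the dependence on $d$

*Proof of Theorem 1.* Let $d'=\lceil C\log^3n\rceil$ for a large constant $C$. If $d\ge(d')^3$, apply Fact 1 with $\delta=\eta/4$ and divide the images by $1-\delta$. Otherwise, leave $X$ unchanged. This takes time $O(nd\log\log n)$ and leaves the points in dimension $O(\log^9n)$. By a union bound, with probability at least $1-1/n$, every distance is multiplied by a factor in $[1,1+\eta]$.

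The new instance has optimum at most $(1+\eta)\alpha$, as witnessed by $(1+\eta)\Delta^*$. Apply Theorem 2 to it. In expected time $n^{1+1/\gamma^2+o(1)}$ and with probability $1-O(1/n)$, we obtain an ultrametric that satisfies, in terms of the original distances,
$$\|x-y\|\le\Delta(x,y)\le\sqrt2c(1+\eta)^6\alpha\,\|x-y\|=\sqrt2\gamma\,\alpha\,\|x-y\| .$$

To make the time bound hold in the worst case, abort Algorithm 1 when it exceeds twice the bound on its expected time, and allow up to $\lceil\log_2n\rceil$ attempts. All attempts are aborted with probability at most $1/n$. At most two are started in expectation, so the error probability remains $O(1/n)$. □
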